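# SIMULTANEOUS APPROXIMATION OF CONCAVE COSTS BY A SINGLE EXTREME POINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT - For each concave cost, a feasible flow can be replaced by an extreme flow which is no more expensive. We show that, up to a constant, one extreme flow serves for a whole family of costs. Given nonnegative arc lengths $\ell_i$ and a feasible flow, an extreme flow can be found in polynomial time whose cost $\sum_i\ell_i f(z_i)$ is at most 18 times that of the given flow, for every nondecreasing concave $f$ with $f(0)=0$. The network may be directed and capacitated, and the result holds for all totally unimodular systems. For polyhedra in standard form with circuit imbalance $\kappa$, the best factor is, in the worst case, of order $\log\kappa/\log\log\kappa$. For totally unimodular equations without sign constraints, such as uncapacitated undirected networks with arbitrary supplies and demands, one basic solution is within a factor 122 of the optimum for every such $f$.

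## 1. Introduction.

Let $G$ be a directed network with node arc incidence matrix $E$, capacity vector $b$ and supply vector $e$. Its feasible flows form the Flow Polytope

$$Ex=e,\qquad 0\le x\le b. \tag{1.1}$$

Let each arc have a length $\ell_i\ge 0$. Economies of scale are commonly described by a cost

$$C_f(x)=\sum_i \ell_i\, f(|x_i|), \tag{1.2}$$

where $f$ is nondecreasing and concave on $[0,\infty)$ and $f(0)=0$. Such an $f$ will be called admissible. A jump at zero, that is a fixed charge, is allowed.

Extreme flows matter because, for every flow $x$ and every $f$, some extreme flow $z$ has $C_f(z)\le C_f(x)$; see Hirsch and Hoffman (1961) and Zangwill (1968). This is the motivation of Gallo and Sodini (1979), who describe the adjacency of extreme flows by means of cycles. The flow $z$, however, depends on $f$, while a network often has to be laid out before $f$ is known. We ask whether $z$ can be chosen first. Carathéodory's theorem gives a positive answer only with a loss proportional to the dimension.

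Simultaneous approximation has been studied for a single source in an uncapacitated undirected network. Khuller et al. (1995) found a tree which is good for both the fixed charge and the linear cost. Goel and Estrin (2005) treated all admissible $f$ with a logarithmic loss. Goel and Post (2009) reached a constant in expectation, with a random tree. Goel and Post (2012) then proved that a single tree is within a factor 16.95 of the optimum for every $f$, and asked in which other settings a constant is possible. Their construction uses the distances from the source and the symmetry of the lengths.

In the present paper the passage to an extreme point is treated as a property of the constraint matrix. Three results are proved.

* Every flow in (1.1) can be rounded, in polynomial time, to one extreme flow, so that no cost (1.2) grows by more than a factor 18. The same holds for every totally unimodular system (Theorem 3.1 and Corollary 3.1).
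* For a general system $Dz=d$, $z\ge0$, with circuit imbalance $\kappa$, a rounding with factor $O(\log\kappa/\log\log\kappa)$ exists, whatever the dimension. This order cannot be improved (Theorems 4.1 and 4.2).
* A totally unimodular system of equations in free variables has one basic solution within a factor 122 of the optimum for every admissible $f$ (Theorem 5.1). This extends the existence theorem of Goel and Post, with a larger constant, to any number of sources and sinks and beyond networks.

The rounding keeps some linear forms constant and releases them one at a time, as in the method of Beck and Fiala (1981). What is new is the rule for releasing them, which is governed by the total value of the nonbasic variables, and the telescoping estimate which bounds the resulting loss.

## 2. Basic definitions.

Let $D$ be a real matrix with $m$ columns, let $\ell\in R^m$ be nonnegative, and let

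$$P=\{z\in R^m:\ Dz=d,\ z\ge0\}.$$

For a set $S$ of indices we write $z(S)=\sum_{i\in S}z_i$. We abbreviate $\ell(\{i: z_i>u\})$ to $\ell\{z>u\}$.

A basis is the index set of a maximal linearly independent set of columns, and its complement is a cobasis. A point of $P$ is extreme if and only if it vanishes on some cobasis. The nullity $\nu(S)$ is $|S|$ minus the rank of the columns in $S$. It is the dimension of the space of vectors $c$ with $Dc=0$ and support in $S$.

A circuit is a nonzero solution of $Dc=0$ with minimal support. The circuit imbalance $\kappa$ of $D$ is the largest ratio $|c_i/c_j|$ between nonzero components of a circuit, with $\kappa=1$ if there is no circuit; see Ekbatani et al. (2022). If $D$ is totally unimodular then $\kappa=1$. The polytope (1.1) takes the form $P$, with $D$ totally unimodular, when slack variables of length zero are added for the capacities.

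For $t>0$ and any vector $z$, let

$$K_z(t)=\sum_i\ell_i\min(|z_i|,t)=\int_0^t\ell\{|z|>u\}\,du .$$

We write $\|z\|=K_z(\infty)=\sum_i\ell_i|z_i|$. The function $K_z(t)$ is continuous and nondecreasing in $t$, and subadditive in $z$. The following standard reduction is also used in [6] and [8].

**LEMMA 2.1.** *If $K_z(t)\le\lambda K_y(t)$ for all $t>0$, then $C_f(z)\le\lambda C_f(y)$ for every admissible $f$.*

PROOF: Let $v_1<\dots<v_q$ be the positive values among the $|z_i|$ and $|y_i|$. The piecewise linear interpolant of $f$ at $0,v_1,\dots,v_q$ has nonnegative, nonincreasing slopes. Hence at these points $f$ agrees with a nonnegative combination of the functions $\min(\cdot,v_j)$. □

A function $\Phi$ on the nonnegative orthant will be said to have cap $M$, where $0<M\le\infty$, if it is a finite nonnegative combination of terms $\min(z_i,u)$ with $u\le M$. The zero function is allowed, and nonnegative linear forms have cap $\infty$.

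The slope of $\Phi$ at $z$ is the vector $g\ge0$ in which $g_i$ is the sum of the coefficients of the terms $\min(z_i,u)$ with $z_i<u$. It satisfies

$$\Phi(z')\le\Phi(z)+g\cdot(z'-z)\quad\text{for all } z'\ge0,\qquad g_i=0\ \text{ if } z_i\ge M. \tag{2.1}$$

## 3. Rounding to an extreme flow.

Two intermediate results are needed. The first says that the values on a cobasis control the distance between feasible points.

**LEMMA 3.1.** *If $z,z'\in P$ and $J$ is a cobasis, then $|z_i-z_i'|\le\kappa\,(z(J)+z'(J))$ for every $i$.*

PROOF: For $j\in J$ let $c^j$ be the circuit with $c^j_j=1$ which vanishes on the rest of $J$. Then $z-z'=\sum_{j\in J}(z_j-z'_j)c^j$, and $|c^j_i|\le\kappa$. □

In a network the $c^j$ are the cycles closed by the nonbasic arcs, and this is the representation of flows used in [5]. The second lemma makes the values on some cobasis small, without increasing any function of a given sequence.

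**LEMMA 3.2.** *Let $M_1>M_2>\cdots$ be positive numbers. Let $\Phi_k$ have cap $M_k$ for each $k$, and let $\Psi$ have cap $\infty$. For every $z\in P$ there are $z'\in P$ and a cobasis $J$ such that*

$$\Psi(z')\le\Psi(z),\qquad \Phi_k(z')\le\Phi_k(z)\ \text{ for all } k,\qquad z'(J)\le\sum_kM_k .$$

*Moreover, either $z'=z$ or the support of $z'$ is a proper subset of that of $z$.*

PROOF: Put $S_k=\{i:z_i\ge M_k\}$, and suppose that $\nu(S_k)\ge k$ for some $k$. Let $g^h$ and $g$ be the slopes of $\Phi_h$ and $\Psi$ at $z$. By counting dimensions, there is $c\ne0$ with support in $S_k$ such that

$$Dc=0,\qquad g^h\cdot c=0\quad (h=1,\dots,k-1).$$

For $h\ge k$ the vector $g^h$ vanishes on $S_k$, by (2.1). Thus $g^h\cdot c=0$ for every $h$.

Choose the sign of $c$ so that $g\cdot c\le0$ and $c$ has a negative component. This is possible: if $g\cdot c<0$ a negative component exists because $g\ge0$, and if $g\cdot c=0$ either sign may be taken.

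Replace $z$ by $z+\theta c$, with $\theta$ as large as nonnegativity allows. We call this a move. It shrinks the support, and by (2.1) it increases neither $\Psi$ nor any $\Phi_h$.

After at most $m$ moves we reach a point $z'$ for which $\nu(S_k)\le k-1$ for all $k$, the sets $S_k$ being now those of $z'$. Build a basis greedily, scanning the columns in nonincreasing order of $z'_i$, and let $J$ be its complement. Then $|J\cap S_k|=\nu(S_k)\le k-1$. So the $k$-th largest value of $z'$ on $J$ is less than $M_k$, and the bound on $z'(J)$ follows. □

We can now state the rounding theorem.

**THEOREM 3.1.** *Let $x\in P$ and $\alpha=1+8\kappa$. There is an extreme point $z$ of $P$, with support contained in that of $x$, such that*

$$K_z(t)\le2\alpha\,K_x(t/\alpha)\qquad\text{for all } t>0. \tag{3.1}$$

*Consequently $C_f(z)\le2\,C_f(\alpha x)\le2\alpha\,C_f(x)$ for every admissible $f$. For rational data, $z$ can be computed in polynomial time, without knowing $\kappa$.*

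PROOF: In this proof $M$ ranges over the numbers $2^j$, with $j$ any integer. Take such a number $M_0$ with $\sum_ix_i\le2M_0$. Put $z^M=x$ for $M\ge M_0$, and let $J_{M_0}$ be any cobasis.

For $M=M_0/2,\,M_0/4,\dots$ apply Lemma 3.2 to $z^{2M}$, with

$$\Psi(y)=y(J_{2M}),\qquad M_k=M/2^{k-1},\qquad\Phi_k(y)=K_y(M_k).$$

Call the resulting point and cobasis $z^M$ and $J_M$. Then $z^M(J_M)\le2M$ for all $M\le M_0$. For every $M$ we also have

$$K_{z^M}(u)\le K_{z^{2M}}(u)\qquad\text{for } u=M,\ M/2,\ M/4,\dots \tag{3.2}$$

Each change shrinks the support, so $z^M$ equals a fixed point $z$ for all small $M$. There are finitely many cobases, and $z(J_M)\le 2M$ for all small $M$. Hence $z$ vanishes on a cobasis and is extreme.

*Displacement.* Let $M<M_0$. By the choice of $\Psi$,

$$z^M(J_{2M})\le z^{2M}(J_{2M})\le4M .$$

Lemma 3.1 gives $|z^M_i-z^{2M}_i|\le8\kappa M$. Summing over the later stages, we obtain for every $M$

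$$|z_i-z_i^M|\le8\kappa\,(M/2+M/4+\cdots)=8\kappa M. \tag{3.3}$$

*Cost.* Put $a_M=K_{z^M}(M)$. By (3.2) we have $a_M\le K_x(M)$ and $a_{M/2}\le K_{z^M}(M/2)$. Therefore

$$\frac M2\,\ell\{z^M>M\}\le K_{z^M}(M)-K_{z^M}(M/2)\le a_M-a_{M/2}.$$

By (3.3), $z_i>\alpha M$ implies $z_i^M>M$. Hence

$$\int_{\alpha M}^{2\alpha M}\ell\{z>u\}\,du\le\alpha M\,\ell\{z^M>M\}\le2\alpha\,(a_M-a_{M/2}).$$

Given $t$, let $M'$ be the largest $M$ with $\alpha M\le t$. The intervals $[\alpha M,2\alpha M)$ with $M\le M'$ cover $(0,t]$, and the right hand sides telescope. Thus

$$K_z(t)\le2\alpha\,a_{M'}\le2\alpha K_x(M')\le2\alpha K_x(t/\alpha).$$

This is (3.1). Its right hand side equals $2K_{\alpha x}(t)$, so Lemma 2.1 gives $C_f(z)\le2C_f(\alpha x)$. Concavity gives $f(\alpha v)\le\alpha f(v)$, and hence the last inequality.

*Running time.* There are at most $m$ moves in all, and only $k\le m$ has to be examined in Lemma 3.2. Each direction $c$ solves a homogeneous system whose coefficients are entries of $D$, entries of $\ell$, or zeros. It can therefore be taken integral and of polynomial size.

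A move multiplies a common denominator of the current point by one of the numbers $|c_i|$. The displacement estimate, which also holds within a stage, bounds the components. So all points have polynomial size. After polynomially many stages, $2M$ is smaller than every positive component of $z^M$, and then $z^M$ is extreme. □

For $\kappa=1$ the theorem reads as follows.

**COROLLARY 3.1.** *Let $x$ be a feasible flow of (1.1). There is an extreme flow $z$ such that*

$$C_f(z)\le2\,C_f(9x)\le18\,C_f(x)\qquad\text{for every admissible } f.$$

*Every arc which is empty or saturated in $x$ remains so in $z$. The same inequalities hold for every $P$ with $D$ totally unimodular.*

The result can also be stated without cost functions. Let $\sigma_k(z)$ be the sum of the components of $z\ge0$ which remain after the $k$ largest are removed.

**COROLLARY 3.2.** *If $D$ is totally unimodular and $x\in P$, there is an extreme point $z$ with $\sigma_{2k}(z)\le18\,\sigma_k(x)$ for all integers $k\ge0$.*

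PROOF: Take all $\ell_i=1$, so that $\sigma_k(z)=\sup_{t>0}\,(K_z(t)-kt)$. By (3.1),

$$K_z(t)-2kt\le18\,\big(K_x(t/9)-kt/9\big)\le18\,\sigma_k(x). \qquad □$$

## 4. General matrices.

The factor in Theorem 3.1 is linear in $\kappa$. It can be made much smaller by including in $\Psi$ the functions which are about to be released.

**THEOREM 4.1.** *Let $r$ be the least positive integer with $r^r\ge20\kappa$. For every $x\in P$ there is an extreme point $z$ of $P$, with support contained in that of $x$, such that $C_f(z)\le130\,r\,C_f(x)$ for every admissible $f$.*

PROOF: If $K_x$ is identically zero, Theorem 3.1 applies. Assume that it is not, and put $\Gamma=20\kappa$. Notice that $r\ge3$.

*Blocks.* Let $U_0$ be the smallest positive component of $x$, and put $U_h=\Gamma^hU_0$ for $h<0$. For $h\ge1$ let $U_h$ be the least $u\ge\Gamma U_{h-1}$ with $K_x(u)\ge2K_x(U_{h-1})$. Since $K_x$ is bounded, there is a first index $H$ for which no such $u$ exists. Put $U_H=\infty$. As $K_x$ is linear on $(0,U_0]$, we have

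$$U_h\ge\Gamma U_{h-1},\qquad K_x(U_h)\ge2K_x(U_{h-1})\qquad\text{for all } h<H. \tag{4.1}$$

For $1\le h\le H$ we construct a function $\Phi_h$ with cap $U_h$ such that $\Phi_h(x)\le1$ and, for $y\ge 0$,

$$\Phi_h(y)\le64\ \Longrightarrow\ K_y(t)\le65\,r\,K_x(t)\quad\text{for } U_{h-1}\le t\le U_h. \tag{4.2}$$

Suppose first that $U_h>\Gamma U_{h-1}$. Then $K_x(U_h)\le2K_x(U_{h-1})$, and we take $\Phi_h(y)=K_y(U_h)/K_x(U_h)$. The hypothesis of (4.2) gives $K_y(t)\le128K_x(t)$, which suffices.

Suppose next that $U_h=\Gamma U_{h-1}$. Put $u_j=r^jU_{h-1}$ and

$$\Phi_h(y)=\frac1r\sum_{j=0}^{r-1}\frac1{K_x(u_j)}\sum_{i:\,x_i\le u_j}\ell_i\min(y_i,U_h).$$

Clearly $\Phi_h(x)\le1$. Since $r^r\ge\Gamma$, every $t$ in the block satisfies $u_j\le t\le ru_j$ for some $j\le r-1$. If $\Phi_h(y)\le64$, then

$$K_y(t)\le\sum_{i:\,x_i\le u_j}\ell_i\min(y_i,U_h)+t\,\ell\{x>u_j\}\le64\,r\,K_x(u_j)+r\,K_x(u_j).$$

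This proves (4.2). For $h\le0$ and for $h>H$ we put $\Phi_h=0$.

*Stages.* Let $y^H=x$ and let $J_H$ be any cobasis. For $h=H-1,H-2,\dots$ apply Lemma 3.2 to $y^{h+1}$, with the functions $\Phi_h,\Phi_{h-1},\dots$, the caps $U_h,U_{h-1},\dots$, and

$$\Psi(y)=\frac{y(J_{h+1})}{2U_{h+1}}+\Phi_{h+1}(y)+\frac{\Phi_{h+2}(y)}4+\frac{\Phi_{h+3}(y)}{16}.$$

The first term is zero when $U_{h+1}=\infty$. Call the result $y^h$, $J_h$. We claim that

$$y^h(J_h)\le2U_h,\qquad\Phi_k(y^h)\le1\quad(k\le h),\qquad\Phi_{h+j}(y^h)\le4^j\quad(j=1,2,3). \tag{4.3}$$

This holds for $h=H$. If it holds for $h+1$, each of the four terms of $\Psi(y^{h+1})$ is at most 1, and so $\Psi(y^h)\le4$. This gives the last group of inequalities. The others come directly from Lemma 3.2 and (4.1).

For $h\le H-2$, the bound $\Psi(y^h)\le4$ also gives $y^h(J_{h+1})\le8U_{h+1}$. By Lemma 3.1,

$$|y^h_i-y_i^{h+1}|\le10\kappa U_{h+1}.$$

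As in Theorem 3.1, the points $y^h$ become equal to an extreme point $z$, with support contained in that of $x$. Summing over the later stages,

$$|z_i-y^h_i|\le20\kappa U_h\le U_{h+1}\qquad(h\le H-1). \tag{4.4}$$

*Cost.* We prove by induction on $h$ that $K_z(t)\le130\,r\,K_x(t)$ for $t\le U_h$. For $t\le U_0$, the inclusion of the supports gives $K_z(t)\le K_x(t)$.

Let $1\le h\le H$ and $U_{h-1}\le t\le U_h$, and put $y=y^{h-3}$. By (4.3), $\Phi_h(y)\le64$. By (4.4), $z_i\le y_i+\min(z_i,U_{h-2})$. Using (4.2), the induction hypothesis and (4.1), we find

$$K_z(t)\le K_y(t)+K_z(U_{h-2})\le65\,r\,K_x(t)+130\,r\,K_x(U_{h-2})\le130\,r\,K_x(t).$$

Lemma 2.1 completes the proof. □

For large $\kappa$, the number $r$ is of order $\log\kappa/\log\log\kappa$. A single equation already shows that this order is necessary.

**THEOREM 4.2.** *For every integer $q\ge2$ there are a polytope $P$ with $\kappa=(q+1)^{2q-2}$, lengths $\ell$ and a point $x\in P$ with the following property. Each extreme point $z$ of $P$ has $C_f(z)\ge(q/3)\,C_f(x)>0$ for some admissible $f$.*

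PROOF: Put $\rho=q+1$. For $i=1,\dots,q$ let $x_i=\rho^{2i}$ and $\ell_i=\rho^{-i}$, and take

$$P=\Big\{z\ge0:\ \sum_iz_i/x_i=q\Big\}.$$

The circuits have two nonzero components, in the ratio $-x_i/x_j$. So $\kappa$ is as stated.

An extreme point $z$ has a single nonzero component $z_j=qx_j$. For $t=qx_j$ we have $K_z(t)=q\rho^j$, whereas

$$K_x(t)\le\sum_{i\le j}\rho^i+q\rho^{2j}\sum_{i>j}\rho^{-i}\le\rho^j\,\frac{\rho+q}{\rho-1}\le3\rho^j .$$

Take $f=\min(\cdot,t)$. □

## 5. One basic solution for all costs.

In this section $D$ is totally unimodular, and we consider the solutions of $Dy=d$ with no sign constraints. A solution is basic if the columns in its support are independent.

Every $C_f$ attains its minimum at a basic solution, because it is concave and nondecreasing in the $|y_i|$ on each orthant. Basic solutions are integral when the right hand side is integral.

We first combine a solution of small support with a solution of small linear cost. Rounding to multiples of a fixed quantity in this way is a familiar device in network design; compare Hassin et al. (2004).

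**LEMMA 5.1.** *Let $Dp=Dq$, let the support of $p$ lie in $F$, and let $\tau>0$. There is a vector $w$ with $Dw=Dp$ and*

$$\|w\|\le\|q\|+\tau\,\ell(F),\qquad\ell(\operatorname{supp}w\setminus F)\le\|q\|/\tau+\ell(F)/2 .$$

PROOF: Write $p=\tau\bar p+p'$, where $\bar p$ is integral, $p'$ has support in $F$, and $|p'_i|\le\tau/2$. Let $v$ be a basic solution of $Dv=\tau D\bar p$ which minimizes $\|v\|$. Since $q-p'$ solves this system,

$$\|v\|\le\|q\|+\tau\ell(F)/2 .$$

The components of $v$ are multiples of $\tau$, so $\ell(\operatorname{supp}v)\le\|v\|/\tau$. Take $w=p'+v$. □

The next proof selects layers with geometrically varying costs, as do Goel and Post (2012). The same idea underlies the K-divisibility theorem of interpolation theory; see Cwikel (1984). The sum of the layers is in general not basic, and Theorem 3.1 is what makes it so.

**THEOREM 5.1.** *Let $D$ be totally unimodular, and let $Y$ be a finite nonempty list of solutions of $Dy=d$. There is a basic solution $z$ such that*

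$$C_f(z)\le122\min_{y\in Y}C_f(y)\qquad\text{for every admissible } f.$$

*For rational data, $z$ is computable in time polynomial in the size of $D$, $\ell$ and $Y$. In particular, there exists one basic solution which is within a factor 122 of the minimum of $C_f$ over all solutions, for every admissible $f$.*

PROOF: For $y\in Y$ and $t\ge0$, put $F=\{i:|y_i|>t\}$. Split $y=p+q$, where $p$ is the restriction of $y$ to $F$. Each $y$ has at most $m+1$ such splittings. For $t>0$,

$$K_y(t)=t\,\ell(F)+\|q\|. \tag{5.1}$$

Associate with each splitting the pair $(L,R)$ obtained by rounding $\ell(F)$ and $\|q\|$ up to powers of two, zero being left unchanged. Keep one splitting $(F_j,p^j,q^j)$ for each pair which is minimal in the componentwise order. They can be numbered so that

$$0=R_0<R_1<\dots<R_k,\qquad L_0>L_1>\dots>L_k=0 .$$

Here $R_0=0$ comes from $t=0$, and $L_k=0$ from large $t$. Moreover $R_{j+1}\ge2R_j$ and $L_{j+1}\le L_j/2$.

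For $j<k$ apply Lemma 5.1 to the vectors $p^j-p^{j+1}$ and $q^{j+1}-q^j$ and to the set $F_j\cup F_{j+1}$, with

$$\tau=\frac{R_j+R_{j+1}}{8\,(L_j+L_{j+1})}.$$

We obtain $w^j$ with $Dw^j=D(p^j-p^{j+1})$ and

$$\|w^j\|\le\tfrac98(R_j+R_{j+1}),\qquad\ell\big(\operatorname{supp}w^j\setminus(F_j\cup F_{j+1})\big)\le\tfrac{17}2(L_j+L_{j+1}).$$

The vector $x=q^0+p^k+\sum_{j<k}w^j$ solves $Dx=d$, and its first two terms have norm zero.

Fix $h\in\{0,\dots,k\}$. The geometric growth gives

$$\sum_{j<h}(R_j+R_{j+1})\le3R_h,\qquad\sum_{h\le j<k}(L_j+L_{j+1})\le3L_h,\qquad\sum_{j\ge h}L_j\le2L_h .$$

Estimate the terms $w^j$ with $j<h$ by their norms, and the others by the length of the union of their supports. For every $s>0$ this gives

$$K_x(s)\le\tfrac{27}8R_h+\tfrac{55}2\,s\,L_h. \tag{5.2}$$

Change the signs of the columns of $D$ for which $x_i<0$. This preserves total unimodularity. Theorem 3.1 then yields a basic solution $z$ with $K_z(t)\le18K_x(t/9)$ for all $t>0$.

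Now take $y\in Y$ and $t>0$, with splitting $(F,p,q)$. Some $h$ has $R_h\le2\|q\|$ and $L_h\le2\ell(F)$. By (5.2) and (5.1),

$$K_z(t)\le121.5\,\|q\|+110\,t\,\ell(F)\le122\,K_y(t).$$

Lemma 2.1 gives the first assertion. The construction uses polynomially many linear programs and one application of Theorem 3.1. For the last assertion, let $Y$ be the list of all basic solutions. □

The last assertion is one of existence, since that list may be exponentially long. For an incidence matrix it takes the following form.

**COROLLARY 5.1.** *Consider a connected, uncapacitated, undirected network, with nonnegative lengths and arbitrary supplies and demands summing to zero. It has a spanning tree whose unique feasible flow is within a factor 122 of the minimum of $C_f$, for every admissible $f$.*

Unlike Theorem 3.1, this corollary fails in directed networks. Let a source be joined to each of $k$ sinks of unit demand by an arc of length 1. Add a hub, reached from the source by an arc of length $\sqrt k$ and joined to the sinks by arcs of length 0.

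If at most $k/2$ units pass through the hub, the pure fixed charge cost is at least $k/2$, while the optimum is at most $\sqrt k$. Otherwise the linear cost is at least $k\sqrt k/2$, while the optimum is at most $k$. So every flow, extreme or not, loses a factor $\sqrt k/2$ for some $f$.

## 6. Numerical example.

Take three nodes, with a supply of 4 at node 1 and a demand of 2 at each of nodes 2 and 3. The arcs $(1,3)$, $(1,2)$, $(2,3)$ have lengths $2$, $5$, $0$ and no capacities.

The feasible flows are $(\theta,\,4-\theta,\,2-\theta)$ with $0\le\theta\le2$. They form the segment between two adjacent extreme flows $z'$ and $z''$. Let $x$ be its midpoint. Table I gives the costs for two admissible functions.

| flow | $f(v)=\min(v,2)$ | $f(v)=v$ |
|---|---|---|
| $x=(1,3,1)$ | 12 | 17 |
| $z'=(2,2,0)$ | 14 | 14 |
| $z''=(0,4,2)$ | 10 | 20 |

Table I

Apply the procedure of Theorem 3.1 with $M_0=4$. At $M=2$ the sets $S_1$ and $S_2$ have nullities 0 and 1, and the later sets have nullity 1, so no move is made. We may take $J_2=\{(2,3)\}$. At $M=1$ the set $S_1$ contains the whole cycle. The move which decreases the flow on $J_2$ leads to $z'$.

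For each of the two functions, one extreme flow is cheaper than $x$. For the other function, the same extreme flow is more expensive than $x$, by a factor $7/6$ for $z'$ and $20/17$ for $z''$. Some loss is therefore unavoidable, and the best factor in Corollary 3.1 lies between $7/6$ and $18$. Its exact value is not determined here.
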